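# The Sharp Sub-Gaussian Constant for Quantum Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the mean of a distribution $p$ on a finite set $E\subset\mathbb R$ can be estimated, at high confidence, from $n$ copies of the state $\sum_x\sqrt{p(x)}|x\rangle$. Such copies are known to save at most a constant factor over classical samples [Ham21], for which the optimal error is $(\sqrt2+o(1))\,\sigma\sqrt{\ln(1/\delta)/n}$ [LV20]. We show that they do beat this bound. When $|E|\ll\ln(1/\delta)$, the optimal constant is $1.2611\ldots$, an explicit function of the first positive root of $\tan v=v$. When $|E|\gg\ln(1/\delta)$, it returns to $\sqrt2$. A bound $\kappa$ on the kurtosis extends the advantage to $|E|\ll\ln(1/\delta)+n/\kappa$. As an application, we obtain the exact error exponent for locating a coherent state on a line.

## 1 Introduction

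Let $X$ be a real random variable with unknown mean $\mu$ and variance $\sigma^2$. An estimator that uses $n$ samples is *sub-Gaussian with constant $L$* if its output satisfies

$$\Pr\left[|\tilde\mu-\mu|>L\,\sigma\sqrt{\frac{\ln(1/\delta)}{n}}\right]\le\delta. \tag{1}$$

In the regime $1\ll\ln(1/\delta)\ll n$, the classical problem is settled. The constant $\sqrt2+o(1)$ is achievable for all distributions [LV20], and it cannot be improved even for Gaussians or for coins.

Hamoudi [Ham21] studied two quantum versions of this problem. In the first, the estimator can apply a unitary that prepares the distribution, and its inverse. This gives a quadratic speedup. In the second, called the *state-based model*, it only receives copies of

$$|p\rangle=\sum_{x\in E}\sqrt{p(x)}\,|x\rangle.$$

He proved that the rate in Equation (1) cannot be improved in this model. That result leaves room for a different constant, and we ask whether there is one: *can anything be gained by not measuring the copies in the standard basis?*

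There are two natural guesses. The standard-basis measurement attains the quantum Fisher information, which suggests $L=\sqrt2$. The Helstrom bound for the hardest pair of states suggests $L=1$. We show that, already for a coin, both guesses are wrong. The answer is

$$L_*=\sqrt2\,\gamma=1.2611\ldots,\qquad\text{where}\quad\gamma=\frac1{2\pi}\left(1+\min_{\pi<v<2\pi}\frac{v}{|\sin v|}\right)=0.8917\ldots \tag{2}$$

The minimum is attained at the root $v=4.4934\ldots$ of $\tan v=v$. Since $\gamma^2=0.795\ldots$, quantum samples reduce the sample size by about one fifth. We also locate the alphabet size at which this saving disappears.

### 1.1 Related work

Catoni [Cat12] and Devroye et al. [DLLO16] obtained the classical constant $\sqrt2$ under variance or kurtosis assumptions, which Lee and Valiant [LV20] removed. Applying their estimator to measured copies gives, to our knowledge, the best previous bound in the state-based model. In the unitary model, the logarithmic factors of [Ham21] were removed by Kothari and O'Donnell [KO23]. Quantum samples originate in learning theory [BJ99], where they save at most a constant factor for PAC and agnostic learning [AdW18].

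Hayashi [Hay02] studied large deviations in quantum estimation. He showed that the Fisher information governs the tails of strongly consistent estimators that are fixed before the tolerance tends to zero, and that superefficient estimators can do better at one point. Our estimator depends on $\delta$, as that of [LV20] does, and it beats the Fisher rate at all points at once.

Meyer et al. [MKS+23] study the probability of missing a given tolerance. They bound its exponent by the pairwise Chernoff exponent, and they determine it for commuting states. The pairwise exponent is exact for identifying one of finitely many states [Li16], but not for composite hypotheses in general [MSW20]. Our results show that it is not attained when estimating a pure qubit. The paper [MKS+23] also states a closed formula for pure covariant families, which we do not use. We point out that the canonical covariant measurement need not be optimal for this criterion (Corollary 6.4).

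Our analytic problem is to approximate a Gaussian by a band-limited function in Hellinger distance. The corresponding $L^1$ problems were solved in [CLV13].

### 1.2 Contributions and organization

Section 2 defines the model and the optimal constant $L(n,\delta,E,\kappa)$ for distributions on $E$ with kurtosis at most $\kappa$. The value $\kappa=\infty$ means that there is no restriction. Section 3 proves an approximation theorem. We use it to build an estimator for small alphabets in Section 4, which we extend to larger alphabets in Section 5. Neither estimator needs to know the variance.

**Theorem 5.2** (Restated). *If $|E|\ll\ln(1/\delta)+n/\kappa$, then $L(n,\delta,E,\kappa)\le L_*+o(1)$.*

Section 6 shows that the constant and the threshold are both optimal.

**Theorem 6.3** (Restated). *For every $E$ with at least two points and every $\kappa\ge2$, we have $L(n,\delta,E,\kappa)\ge L_*-o(1)$.*

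**Theorem 6.5** (Restated). *If $|E|\gg\ln(1/\delta)+n/\kappa$, and $\kappa\to\infty$ or $\kappa=\infty$, then $L(n,\delta,E,\kappa)=\sqrt2+o(1)$.*

These statements concern the number of copies. We make no claim about gate complexity.

### 1.3 Proof overview

**Sub-Gaussian estimator.** We move each state $|p\rangle^{\otimes n}$ by less than $\sqrt\delta$ so that any two distributions at angle more than $\tau$ become exactly orthogonal. A single observable then returns the mean of every perturbed state within $\sigma\tan\tau$, with certainty.

The overlap $\cos^n\theta$ has binomial Fourier coefficients, and we need to replace them with the values of a non-negative function of bandwidth $\tau$. The cost of doing so is a Hellinger distance, which tolerates larger errors where the binomial weights are large. We exploit this by solving a weighted approximation problem with Hörmander's $\bar\partial$ method. The constant $\gamma$ comes from a saddle point of the weight. For larger alphabets, a kurtosis bound lets us linearize the mean around a rough estimate and reduce to a coin.

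**Lower bounds.** We pass to coherent states, in the spirit of local asymptotic normality [GK06]. Any estimator then yields a band-limited approximation of the Gaussian. A test function built from the same weight shows that this approximation cannot be better than ours.

For large alphabets, we spread a rare event over a random subset of $E$. As with pseudorandom subset states [GB23, JMW23], the random choice hides the coherence. The Nussbaum–Szkoła inequality makes this quantitative at exponentially small error.

## 2 Model of input

The set $E\subset\mathbb R$ is finite and known to the estimator. We write $d=|E|\ge2$ and $\Lambda=\ln(1/\delta)$, and we identify $X$ with the operator $\sum_x x|x\rangle\langle x|$. A distribution $p$ has mean $\mu_p=\langle p|X|p\rangle$ and standard deviation $\sigma_p=\|(X-\mu_p)|p\rangle\|$. The *angle* between two distributions is $\theta(p,q)=\arccos\langle p|q\rangle\in[0,\pi/2]$.

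**Definition 2.1** (State-based estimator). A *state-based estimator* is a measurement with real outcomes performed on $|p\rangle^{\otimes n}$.

**Definition 2.2** (Optimal constant). For $\kappa\in[2,\infty)$, let $\mathcal P(E,\kappa)$ be the set of distributions on $E$ with $\mathbb E[(X-\mu)^4]\le\kappa\sigma^4$. Let $\mathcal P(E,\infty)$ be the set of all distributions on $E$. We define $L(n,\delta,E,\kappa)$ as the infimum of all $L$ for which some state-based estimator satisfies Equation (1) on all of $\mathcal P(E,\kappa)$.

Asymptotic statements refer to any sequence of parameters $(n,\delta,E,\kappa)$ with $\Lambda\to\infty$ and $\Lambda=o(n)$. They are uniform in $p$. We write $a\ll b$ for $a=o(b)$.

We often use the fact that two families of vectors with the same inner products are related by an isometry. For a real vector $a$, the *coherent state* is

$$\mathrm{coh}(a)=e^{-\|a\|^2/2}\bigoplus_{j\ge0}\frac{a^{\otimes j}}{\sqrt{j!}},\qquad\text{so that}\quad\langle\mathrm{coh}(a),\mathrm{coh}(a')\rangle=e^{-\|a-a'\|^2/2}.$$

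Thus $\mathrm{coh}(a)$ can be identified with $\bigotimes_x\mathrm{coh}(a_x)$. For a scalar $\alpha$, the state $\mathrm{coh}(\alpha)$ can be identified with the wave function $(2/\pi)^{1/4}e^{-(x-\alpha)^2}$. Measuring $x$ is called *homodyne detection*, and it returns a sample from $\mathcal N(\alpha,1/4)$.

**Lemma 2.3.** *Fix $\eta>0$. There is an operation that, given $\mathrm{coh}(a)$ for any $a\in\mathbb R_{\ge0}^E$ with $\|a\|^2\ge(1+\eta)n$, outputs $n$ copies of $a/\|a\|$ except with probability $e^{-\Omega(n)}=o(\delta)$.*

*Proof.* Measure $j$. The outcome is Poisson with mean $\|a\|^2$, and the remaining state is $(a/\|a\|)^{\otimes j}$. ∎

## 3 Band-limited approximation

In this section, we approximate a nearly Gaussian function by a non-negative function of small exponential type. We first introduce the weight that is used in both the upper and the lower bound.

Write $z=x+iy$ and let $\varphi(x)=\max(1-x^2,0)/4$. Let $P$ be the Poisson extension of $\varphi$ to both half-planes,

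$$P(z)=\frac1\pi\int\frac{|y|\,\varphi(t)}{(x-t)^2+y^2}\,dt,$$

with $P=\varphi$ on the real axis. Define

$$u(z)=\gamma|y|+P(z),\qquad J(z)=\frac{1-x^2+y^2}{2}-u(z).$$

The function $u$ is uniformly continuous and even in $x$ and in $y$. It satisfies $0\le u-\gamma|y|\le1/4$.

**Lemma 3.1.** *The function $u$ is subharmonic on $\mathbb C$, and $J(iy)\ge0$ for all $y>0$. There is $y_0\in(0,1)$ such that $J(iy_0)=0$ and $J(x+iy_0)\le-x^2/4$ for all $x$.*

*Proof.* Since $\varphi(x)+x^2/4$ is convex and $0\le\varphi\le1/4$, we have

$$\varphi(x+t)+\varphi(x-t)-2\varphi(x)\ge-\tfrac12\min(t^2,1). \tag{3}$$

Integrating against the Poisson kernel gives

$$P(z)-\varphi(x)\ge-\frac{|y|}{\pi}\int_0^\infty\frac{\min(t^2,1)}{2t^2}\,dt=-\frac{|y|}\pi.$$

Hence $u(z)\ge\varphi(x)+(\gamma-1/\pi)|y|$, where $\gamma>1/\pi$. By Equation (3), the average of $u$ on a small circle of radius $r$ around a real point $x$ is at least $u(x)-O(r^2)+\Omega(r)\ge u(x)$. Since $u$ is harmonic off the real axis, it is subharmonic.

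For $y>0$, let $\beta=\arctan(1/y)$. A direct integration gives $P(iy)=((1+y^2)\beta-y)/(2\pi)$. Set $v=2\pi-2\beta\in(\pi,2\pi)$, so that $(1+y^2)/(2y)=1/|\sin v|$. Then

$$\frac{J(iy)}y=\frac{1+y^2}{2y}\Big(1-\frac\beta\pi\Big)+\frac1{2\pi}-\gamma=\frac1{2\pi}\Big(1+\frac v{|\sin v|}\Big)-\gamma.$$

By Equation (2), this is non-negative and vanishes at some $y_0$. The minimizer satisfies $v<3\pi/2$, which means that $y_0<1$.

Finally, convolving Equation (3) in $x$ with the Poisson kernel and using evenness gives $P(t+iy)\ge P(iy)-t^2/4$. Therefore $J(x+iy_0)\le J(iy_0)-x^2/4$. ∎

**Theorem 3.2** (Band-limited approximation). *Let $s\to\infty$ and let $\lambda=o(s)$ be a non-negative integer. Let $B$ be an entire function, positive on $[-4,4]$, such that $|B(z)|=|e^{-sz^2/2}|\,e^{o(s)}$ uniformly on $|z|\le4$. Define*

$$B_0(x)=B(x)\mathbf 1_{|x|\le2},\qquad M(z)=\Big(\frac{\sin(z/2)}{z/2}\Big)^{2\lambda+4},\qquad W(z)=(1+z^2)M(z).$$

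*Then there is an entire function $H$ of exponential type at most $\gamma s+\lambda+2$, non-negative on $\mathbb R$, such that uniformly in $x\in\mathbb R$,*

$$\Big(\sqrt{H(x)}-\sqrt{B_0(x)}\Big)^2\le e^{-s/2+o(s)}\,W(x).$$

*Proof.* On $|z|\le4$, the function $M$ has no zeros and $|M|^{\pm1}\le e^{O(\lambda+1)}=e^{o(s)}$. Thus $f=B/M$ is holomorphic there, and

$$|f|\,e^{-su}=e^{sJ-s/2+o(s)}.$$

Let $Q=[-2,2]\times[-y_0,y_0]$. We have $J\le0$ on the boundary of $Q$. This follows from Lemma 3.1 on the horizontal sides, and from $u\ge0$ and $y_0<1$ on the vertical sides. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $Q$, vanishes at distance $1/s$ from $Q$, and has gradient $O(s)$. Then $|f\bar\partial\chi|\,e^{-su}\le e^{-s/2+o(s)}$.

By Theorem A.1 with the weight $2su$, there is a solution of $\bar\partial v=f\bar\partial\chi$ such that

$$\int_{\mathbb C}\frac{|v|^2e^{-2su}}{(1+|z|^2)^2}\le e^{-s+o(s)}.$$

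The function $g=\chi f-v$ is entire, so $v$ is smooth. By the Cauchy–Pompeiu formula, $|v(z)|$ is at most the average of $|v|$ on the disc of radius $1/s$ around $z$, plus $2/s$ times the maximum of $|\bar\partial v|$ on that disc. The Cauchy–Schwarz inequality and the uniform continuity of $u$ then give

$$|v(z)|\le(1+|z|^2)\,e^{su(z)-s/2+o(s)}.$$

In particular, $g$ has exponential type at most $\gamma s$. Since $|\chi f|\le e^{-2s+o(s)}$ at real points with $|x|>2$, we obtain

$$|Mg-B_0|\le W\,e^{s\varphi-s/2+o(s)}\quad\text{on }\mathbb R. \tag{4}$$

Replacing $g(z)$ with $(g(z)+\overline{g(\bar z)})/2$ preserves these properties and makes $g$ real on $\mathbb R$.

For $|x|\le1$, we have $W\le2$ and $e^{s\varphi-s/2}=(e^{-s/2+o(s)}B_0)^{1/2}$. For $|x|>1$, we have $\varphi=0$. Hence Equation (4) implies

$$|Mg-B_0|\le\sqrt{\epsilon WB_0}+\epsilon W$$

for some $\epsilon=e^{-s/2+o(s)}$. Set $H=Mg+2\epsilon W$, which has the required type. On the real axis,

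$$H\ge\tfrac12(B_0+\epsilon W)\qquad\text{and}\qquad(H-B_0)^2\le10\,\epsilon W(B_0+\epsilon W).$$

Where $H>0$, we conclude that $(\sqrt H-\sqrt{B_0})^2\le(H-B_0)^2/H\le20\,\epsilon W$. Where $H=0$, we also have $B_0=0$. ∎

## 4 Sub-Gaussian estimator

In this section, we construct an estimator for alphabets of size $d\ll\Lambda$, with no assumption on the distribution. The main step is to make distant states exactly orthogonal.

**Proposition 4.1** (Orthogonalization). *Let $d\ll s\ll n$. There are vectors $\Psi_p,\Phi_p$ in a common Hilbert space, indexed by the distributions on $E$, and a number $\tau=(\gamma+o(1))\sqrt{s/n}$ such that:*

1. *$\langle\Psi_p,\Psi_q\rangle=\langle p|q\rangle^n$.*
2. *$\langle\Phi_p,\Phi_q\rangle=0$ whenever $\theta(p,q)>\tau$.*
3. *$\|\Psi_p-\Phi_p\|^2\le e^{-s/2+o(s)}$.*

*Proof.* Set $\lambda=\lceil d/2\rceil-1$ and $N=n+\lambda$, and regard each $|p\rangle$ as a unit vector in $\mathbb R^{2\lambda+2}$. All sums below run over $k\in N+2\mathbb Z$. Let $T_k$ be the Chebyshev polynomials, and define

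$$b(k)=\frac{2^{-N}N!}{\Gamma(1+\frac{N+k}2)\,\Gamma(1+\frac{N-k}2)},\qquad Z_k(t)=\frac{n!}{N!}\,\frac{d^\lambda}{dt^\lambda}T_{|k|}(t).$$

On the lattice $N+2\mathbb Z$, the function $b$ is the law of a sum of $N$ random signs. Thus $t^N=\sum_kb(k)T_{|k|}(t)$. Differentiating $\lambda$ times gives

$$t^n=\sum_kb(k)Z_k(t). \tag{5}$$

Each $Z_k$ is a non-negative multiple of a zonal polynomial of the unit sphere of $\mathbb R^{2\lambda+2}$. This polynomial is $T_{|k|}$ if $\lambda=0$, and the Gegenbauer polynomial $C^{(\lambda)}_{|k|-\lambda}$ otherwise, with $Z_k=0$ when $|k|<\lambda$. By the addition theorem for spherical harmonics, there are vectors $z_k(p)$ with $\langle z_k(p),z_k(q)\rangle=Z_k(\langle p|q\rangle)$. Moreover,

$$Z_k(1)=\frac{n!}{N!}\prod_{j=0}^{\lambda-1}\frac{k^2-j^2}{2j+1}\le\frac{(k^2/n)^\lambda}{\lambda!}. \tag{6}$$

Let $R=\sqrt{sN}=o(N)$. Since $(\ln\Gamma)''(w)\sim1/w$, we have $(\ln b)''(k)=-(1+o(1))/N$ for complex $|k|\le4R$. As $b$ is even, the function $B(z)=b(Rz)/b(0)$ satisfies the assumption of Theorem 3.2. Let $H$ be the resulting function and put $h(k)=b(0)H(k/R)$. Then $h$ is non-negative and $O(|k|^{-2\lambda-2})$ on $\mathbb R$. Its exponential type is at most

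$$\tau=\frac{\gamma s+\lambda+2}{R}=(\gamma+o(1))\sqrt{s/n}.$$

We define

$$\Psi_p=\bigoplus_k\sqrt{b(k)}\,z_k(p),\qquad\Phi_p=\bigoplus_k\sqrt{h(k)}\,z_k(p).$$

Property 1 is Equation (5).

For property 2, the Paley–Wiener theorem shows that the Fourier transform of $h$ is supported in $[-\tau,\tau]$. By Poisson summation, $\sum_kh(k)e^{ik\theta}=0$ for $\tau<\theta<\pi-\tau$. Hence $\sum_kh(k)T_{|k|}(t)=0$ for $|t|<\cos\tau$. This series can be differentiated $\lambda$ times term by term, because $\sum_kh(k)k^{2\lambda}<\infty$. We obtain $\sum_kh(k)Z_k(t)=0$ on the same interval.

For property 3, Theorem 3.2 gives

$$\|\Psi_p-\Phi_p\|^2\le e^{-s/2+o(s)}\,b(0)\sum_kW(k/R)Z_k(1)+2\sum_{|k|>2R}b(k)Z_k(1).$$

We have $x^{2\lambda}W(x)=O(4^\lambda/(1+x^2))$, $b(0)R=O(\sqrt s)$ and $N\le2n$. By Equation (6) and $\lambda=o(s)$,

$$b(0)\sum_kW(k/R)Z_k(1)\le O(\sqrt s)\,\frac{(8s)^\lambda}{\lambda!}=e^{o(s)}.$$

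For $|k|>2R$, Equation (6) gives $Z_k(1)\le16^\lambda e^{k^2/(8N)}\le16^\lambda e^{-s}e^{3k^2/(8N)}$. The even moments of a sum of $N$ signs are at most those of $\mathcal N(0,N)$, so $\sum_kb(k)e^{3k^2/(8N)}\le2$. The sum over $|k|>2R$ is therefore at most $e^{-s+o(s)}$. ∎

The next inequality is known (see [Fle01]). It shows that distant means force a large angle.

**Lemma 4.2.** *If $\theta(p,q)<\pi/2$, then $|\mu_p-\mu_q|\le(\sigma_p+\sigma_q)\tan\theta(p,q)$.*

*Proof.* We have $(\mu_p-\mu_q)\langle q|p\rangle=\langle q|(X-\mu_q)|p\rangle-\langle q|(X-\mu_p)|p\rangle$. The vector $(X-\mu_q)|q\rangle$ is orthogonal to $|q\rangle$ and has norm $\sigma_q$. The first term is thus at most $\sigma_q\sin\theta$ in absolute value. Likewise, the second is at most $\sigma_p\sin\theta$. ∎

On the real line, pairwise orthogonality is enough to define a single measurement.

**Lemma 4.3.** *Let $I_p=[a_p,b_p]$ be a uniformly bounded family of intervals. Let $\Phi_p$ be vectors such that $\Phi_p\perp\Phi_q$ whenever $I_p\cap I_q=\emptyset$. Then there is a projection-valued measure $\Pi$ on $\mathbb R$ with $\Pi(I_p)\Phi_p=\Phi_p$ for all $p$.*

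*Proof.* Let $V_t$ be the closed span of $\{\Phi_q:b_q\le t\}$, and fix $t_0>\sup_qb_q$. Define $\Pi((-\infty,t])$ as the projection onto $\bigcap_{t'>t}V_{t'}$ for $t<t_0$, and as the identity for $t\ge t_0$. This family is increasing and right-continuous, and it is zero for small enough $t$. It therefore defines a projection-valued measure. The projection $\Pi((-\infty,t])$ fixes $\Phi_p$ when $t\ge b_p$ and annihilates it when $t<a_p$. ∎

> **Algorithm 1.** Sub-Gaussian estimator, for a fixed constant $L>L_*$.
>
> 1. Set $s=2\Lambda L/L_*$, and take $\Psi_p,\Phi_p,\tau$ from Proposition 4.1.
> 2. Apply the isometry that maps every $|p\rangle^{\otimes n}$ to $\Psi_p$.
> 3. Perform the measurement of Lemma 4.3 for the vectors $\Phi_p$ and the intervals $I_p=[\mu_p-\sigma_p\tan\tau,\ \mu_p+\sigma_p\tan\tau]$. Output the result.

**Theorem 4.4** (Sub-Gaussian estimator). *Fix $L>L_*$ and suppose that $d\ll\Lambda$. For every distribution $p$ on $E$, the output of Algorithm 1 satisfies $|\tilde\mu-\mu_p|\le L\sigma_p\sqrt{\Lambda/n}$ except with probability $o(\delta)$.*

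*Proof.* By Lemma 4.2, if $I_p$ and $I_q$ are disjoint then $\theta(p,q)>\tau$, and so $\Phi_p\perp\Phi_q$. Step 3 is thus well defined. The probability that the output lies outside $I_p$ is

$$\|(1-\Pi(I_p))\Psi_p\|^2=\|(1-\Pi(I_p))(\Psi_p-\Phi_p)\|^2\le\delta^{L/L_*-o(1)}=o(\delta).$$

Finally, $\tan\tau=(\sqrt{LL_*}+o(1))\sqrt{\Lambda/n}$, which is eventually at most $L\sqrt{\Lambda/n}$. ∎

## 5 Light-tailed distributions

We now show that a kurtosis bound allows much larger alphabets. We learn a rough approximation $|q\rangle$ of $|p\rangle$ and split $X-\mu_q$ into two observables. One has rank two and is handled by Algorithm 1. The other has negligible variance.

> **Algorithm 2.** Light-tailed estimator, for a fixed constant $L>L_*$. Fix $L'>L_*$ and $\eta>0$ with $L'/\sqrt{1-3\eta}<L$.
>
> 1. Measure $\lceil\eta n\rceil$ copies in the standard basis, and let $\hat p$ be the empirical distribution. Choose $q\in\mathcal P(E,\kappa)$ minimizing $\||q\rangle-|\hat p\rangle\|$. If $\sigma_q=0$, output $\mu_q$.
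> 2. Let $|w\rangle=(X-\mu_q)|q\rangle/\sigma_q$ and $|\pm\rangle=(|q\rangle\pm|w\rangle)/\sqrt2$. Define $Y=|+\rangle\langle+|-|-\rangle\langle-|$ and $X'=X-\mu_q-\sigma_qY$.
> 3. Measure $X'$ on $\lceil\eta n\rceil$ copies. Let $\tilde\mu'$ be the median-of-means estimate with failure probability $\delta/4$.
> 4. On each remaining copy, measure the projector onto the span of $|+\rangle$ and $|-\rangle$. Let $\tilde\nu$ be the fraction of accepted copies.
> 5. Run Algorithm 1 with constant $L'$ on $\lfloor(1-3\eta)n\rfloor$ accepted copies, identifying $|\pm\rangle$ with the values $\pm1$ (fail if there are too few). Let $\tilde m$ be the result.
> 6. Output $\mu_q+\tilde\mu'+\sigma_q\tilde\nu\tilde m$.

**Proposition 5.1** (Light-tailed estimator). *Fix $L>L_*$ and suppose that $\kappa(d+\Lambda)\ll n$. Then Algorithm 2 eventually satisfies Equation (1) on $\mathcal P(E,\kappa)$.*

*Proof.* Let $\Delta=|p\rangle-|q\rangle$. By the choice of $q$ and Theorem A.2, except with probability $\delta/4$,

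$$\|\Delta\|^2\le4\||p\rangle-|\hat p\rangle\|^2=O((d+\Lambda)/n)=o(1/\kappa).$$

We condition on this event. Put $\Sigma=\sigma_p+\sigma_q$. Lemma 4.2 gives $|\mu_p-\mu_q|\le o(1)\Sigma$. The fourth moments of $X-\mu_q$ under $p$ and under $q$ are therefore $O(\kappa\Sigma^4)$. By the Cauchy–Schwarz inequality,

$$\|(X-\mu_q)\Delta\|^2\le\|\Delta\|\cdot\|(X-\mu_q)^2\Delta\|\le O(\|\Delta\|\sqrt\kappa)\,\Sigma^2\le o(1)\Sigma^2. \tag{7}$$

We have $\|(X-\mu_q)|q\rangle\|=\sigma_q$ and $\|(X-\mu_q)|p\rangle\|^2=\sigma_p^2+(\mu_p-\mu_q)^2$. It follows that $|\sigma_p-\sigma_q|\le o(1)\Sigma$. If $\sigma_q=0$, then $\Sigma=0$ and the output is exact. Otherwise, $\sigma_q=(1+o(1))\sigma_p$.

Since $Y|q\rangle=|w\rangle$, we have $X'|q\rangle=0$. Equation (7) then gives $\|X'|p\rangle\|=\|X'\Delta\|=o(\sigma_p)$. By Theorem A.3, except with probability $\delta/4$,

$$|\tilde\mu'-\langle p|X'|p\rangle|=o(\sigma_p)\sqrt{\Lambda/n}.$$

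The amplitudes $\langle\pm|p\rangle=1/\sqrt2+o(1)$ are positive. A copy is thus accepted at step 4 with probability $\nu=1-o(1)$. It is then a quantum sample of a distribution on $\{\pm1\}$ with mean $m=\langle p|Y|p\rangle/\nu=o(1)$.

By Hoeffding's inequality, except with probability $\delta/4$, there are enough accepted copies and $|\tilde\nu-\nu|=O(\sqrt{\Lambda/n})$. By Theorem 4.4, except with a further probability $o(\delta)$,

$$|\tilde\nu\tilde m-\nu m|\le|\tilde m-m|+|m|\,|\tilde\nu-\nu|\le\Big(\frac{L'}{\sqrt{1-3\eta}}+o(1)\Big)\sqrt{\Lambda/n}.$$

The result follows from the identity $\mu_p=\mu_q+\langle p|X'|p\rangle+\sigma_q\nu m$. ∎

**Theorem 5.2.** *If $d\ll\Lambda+n/\kappa$, then $L(n,\delta,E,\kappa)\le L_*+o(1)$.*

*Proof.* Every subsequence has a further subsequence on which either $n/\kappa=O(\Lambda)$ or $\Lambda\ll n/\kappa$. Theorem 4.4 applies in the first case, and Proposition 5.1 in the second. ∎

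## 6 Lower bounds

In Section 6.1, we prove that $L_*$ cannot be improved, even for coins. In Section 6.2, we prove that large alphabets force the classical constant.

### 6.1 Optimality of the constant

We begin with a converse to Theorem 3.2. Let $G$ be the standard Gaussian density.

**Lemma 6.1.** *Let $h\ge0$ be integrable, with $\int h(k)e^{ikt}\,dk=0$ for $|t|>\tau$. Then, as $\tau\to\infty$,*

$$\int\big(\sqrt G-\sqrt h\big)^2\ge\Omega(1/\tau)\,e^{-\tau^2/(2\gamma^2)}.$$

*Proof.* Let $D$ denote the left-hand side and set $s=\tau^2/\gamma^2$. After rescaling both densities, we may assume that $G(x)=\sqrt{s/(2\pi)}\,e^{-sx^2/2}$ and that $h$ has spectrum in $[-\gamma s,\gamma s]$. On the upper half-plane, define

$$U(z)=-i\gamma z+\frac i\pi\int\frac{\varphi(t)}{z-t}\,dt,\qquad F(z)=e^{-sU(z)}.$$

The function $U$ is holomorphic, has real part $u$, and is real on the imaginary axis. It extends continuously to $\mathbb R$ because $\varphi$ is Lipschitz. In particular, $|F|\le1$.

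The function $e^{i\gamma sx}h(x)$ has non-negative spectrum, so it belongs to the Hardy space $H^1$. The function $e^{-i\gamma sz}F(z)$ is bounded and holomorphic. Their product lies in $H^1$, and hence $\int Fh=0$. Writing $G-h=2\sqrt G(\sqrt G-\sqrt h)-(\sqrt G-\sqrt h)^2$, we obtain

$$\Big|\int FG\Big|\le2\Big(D\int|F|^2G\Big)^{1/2}+D. \tag{8}$$

On the real axis, $|F|^2G=\sqrt{s/(2\pi)}\,e^{-s\max(1,x^2)/2}$. Thus $\int|F|^2G=O(\sqrt s)\,e^{-s/2}$.

To evaluate the left-hand side of Equation (8), let $K(z)=(1-z^2)/2-U(z)$. Its real part is $J$, and it is real on the imaginary axis. By Lemma 3.1, we have $K(iy_0)=K'(iy_0)=0$ and $\operatorname{Re}K(x+iy_0)\le-x^2/4$. Hence $K''(iy_0)=-a$ for some real $a\ge1/2$. We shift the contour to $\mathbb R+iy_0$ and use dominated convergence:

$$\int FG=\frac{e^{-s/2}}{\sqrt{2\pi}}\int e^{sK(iy_0+x/\sqrt s)}\,dx=\big(a^{-1/2}+o(1)\big)e^{-s/2}.$$

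Equation (8) now gives $D\ge\Omega(s^{-1/2})\,e^{-s/2}$. ∎

Let $\delta_{\mathrm{coh}}(r)$ be the infimum, over all measurements on $\mathrm{coh}(\alpha)$, of $\sup_{\alpha\in\mathbb R}\Pr[|\tilde\alpha-\alpha|>r]$.

**Proposition 6.2.** *As $r\to\infty$, we have $\delta_{\mathrm{coh}}(r)\ge\Omega(1/r)\,e^{-2r^2/\gamma^2}$.*

*Proof.* Consider a measurement with failure probability at most $\epsilon>0$ for all $\alpha$. By Naimark's theorem, we may assume that it is a projection-valued measure $\Pi$. For $T>0$, define the vector-valued functions

$$f(\alpha)=T^{-1/2}\,\mathbf 1_{[0,T]}(\alpha)\,\mathrm{coh}(\alpha),\qquad g(\alpha)=\Pi([\alpha-r,\alpha+r])\,f(\alpha).$$

Then $\int\|f-g\|^2\le\epsilon$. Let $G_T=\|\hat f\|^2$ and $h=\|\hat g\|^2$, where the hat denotes the unitary Fourier transform. Plancherel's theorem gives $\int(\sqrt{G_T}-\sqrt h)^2\le\epsilon$. It also gives

$$\int h(k)e^{ikt}\,dk=\int\langle g(\alpha),g(\alpha+t)\rangle\,d\alpha=0\qquad\text{for }|t|>2r.$$

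Similarly, $\int G_T(k)e^{ikt}\,dk=\max(1-|t|/T,0)\,e^{-t^2/2}$. Thus $G_T\to G$ pointwise as $T\to\infty$, and in $L^1$ by Scheffé's lemma. For large $T$, we get $\int(\sqrt G-\sqrt h)^2\le4\epsilon$. We conclude by Lemma 6.1 with $\tau=2r$. ∎

We now turn an estimator for coins into an estimator for $\alpha$.

**Theorem 6.3.** *For every $E$ with at least two points and every $\kappa\ge2$, we have $L(n,\delta,E,\kappa)\ge L_*-o(1)$.*

*Proof.* After an affine change of values, we may assume that $\{0,1\}\subseteq E$. Suppose that a fixed constant $L$ is achievable along a subsequence. Fix $\eta\in(0,1)$ and set $n'=(1+\eta)n$.

Map $\mathrm{coh}(\alpha)$ isometrically to $\mathrm{coh}(\sqrt\eta\,\alpha)\otimes\mathrm{coh}(\sqrt{1-\eta}\,\alpha)$. Homodyne detection on the first factor gives an estimate $\alpha_0$ with $|\alpha-\alpha_0|\le\sqrt{\Lambda/\eta}$, except with probability $2e^{-2\Lambda}$. Given $\alpha_0$, map the second factor isometrically to $\mathrm{coh}(a)$, where

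$$a=\frac{\sqrt{n'}-\beta}{\sqrt2}\,|0\rangle+\frac{\sqrt{n'}+\beta}{\sqrt2}\,|1\rangle,\qquad\beta=\sqrt{1-\eta}\,(\alpha-\alpha_0).$$

If $|\beta|\le\sqrt{\Lambda/\eta}$, then Lemma 2.3 produces $n$ quantum samples of a coin with mean

$$\mu(\beta)=\frac12+\frac{\beta\sqrt{n'}}{n'+\beta^2}.$$

This coin has kurtosis $1+o(1)$ and standard deviation at most $1/2$. On this range of $\beta$, the derivative of $\mu(\beta)$ is $(1+o(1))/\sqrt{n'}$. We run the mean estimator, clip its output to the corresponding range of means, and solve for $\beta$. This estimates $\alpha$ within

$$r=\Big(\frac L2+o(1)\Big)\sqrt{\frac{1+\eta}{1-\eta}\,\Lambda}$$

with failure probability at most $2\delta$. Proposition 6.2 implies that $2r^2/\gamma^2\ge(1-o(1))\Lambda$. Letting $\eta\to0$ gives $L\ge\sqrt2\,\gamma$. ∎

**Corollary 6.4** (Coherent states). *As $r\to\infty$, we have $\delta_{\mathrm{coh}}(r)=e^{-(2/\gamma^2+o(1))r^2}$, where $2/\gamma^2=2.514\ldots$*

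*Proof.* The lower bound is Proposition 6.2. For the upper bound, apply the preceding reduction to Algorithm 1 with $n=\lceil\Lambda^2\rceil$, and let $L\to L_*$ and $\eta\to0$. ∎

For comparison, homodyne detection has exponent $2r^2$, and distinguishing two coherent states at distance $2r$ has exponent $4r^2$.

### 6.2 Large alphabets

**Theorem 6.5.** *If $d\gg\Lambda+n/\kappa$, and $\kappa\to\infty$ or $\kappa=\infty$, then $L(n,\delta,E,\kappa)=\sqrt2+o(1)$.*

*Proof.* The upper bound follows by measuring the copies and using Theorem A.3. For the lower bound, suppose that a fixed $L<\sqrt2$ is achievable along a subsequence. Fix $c$ and $\eta>0$ with $L\sqrt{1+\eta}<c<\sqrt2$, and set $n'=(1+\eta)n$. The assumptions allow us to choose integers $m$ and $D$ with

$$\Lambda+n/\kappa\ll m\ll D\ll d\qquad\text{and}\qquad m\ll n.$$

The set $E$ contains $\lfloor d/D\rfloor\to\infty$ disjoint blocks of $D$ consecutive points. One of them, call it $C$, has diameter $o(\operatorname{diam}E)$. One of the extreme points of $E$ is at distance at least $(1/2-o(1))\operatorname{diam}E$ from $C$. After an affine change of values, this point is $0$ and the average of $C$ is $1$. All the points of $C$ are then $1+o(1)$.

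*The two hypotheses.* Set $t=\sqrt{m/D}$ and $\xi=c\sqrt{\Lambda/m}$, which both tend to $0$. Under hypothesis $\pm$, we draw a set $S\subseteq C$ by including each point independently with probability $q_\pm=t(1\pm\xi)$. Define

$$a_S=\sqrt{n'}\,|0\rangle+\sqrt t\sum_{x\in S}|x\rangle,\qquad|p_S\rangle=a_S/\|a_S\|.$$

The sums $t|S|$ and $t\sum_{x\in S}x$ have expectation $m\pm c\sqrt{m\Lambda}$, variance $O(tm)$, and summands of size $O(t)$. By Bernstein's inequality, both are within $t^{1/4}\sqrt{m\Lambda}$ of their expectation, except with probability $e^{-\Omega(\Lambda/\sqrt t)}=o(\delta)$. In that case, the mean of $p_S$ is

$$\frac m{n'+m}\pm(c+o(1))\frac{\sqrt{m\Lambda}}{n'}.$$

Its variance and its fourth central moment are both $(1+o(1))m/n'$. Since $n/\kappa\ll m$, we have $p_S\in\mathcal P(E,\kappa)$. The error allowed by Equation (1) is $(L\sqrt{1+\eta}+o(1))\sqrt{m\Lambda}/n'$.

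Given $\mathrm{coh}(a_S)$, we can therefore apply Lemma 2.3, run the estimator, and compare its output with $m/(n'+m)$. This distinguishes the two hypotheses, and the two error probabilities sum to at most $3\delta$.

*The averaged states.* The factor of $\mathrm{coh}(a_S)$ at the point $0$ is fixed. After averaging over $S$, the factors indexed by $C$ are in the state $\rho(q_\pm)^{\otimes D}$. Here $\rho(q)$ is the mixture of $\mathrm{coh}(0)$ and $\mathrm{coh}(\sqrt t)$ with weights $1-q$ and $q$. It is a qubit state with determinant $q(1-q)(1-e^{-t})$.

For $q\sim t$, the smaller eigenvalue $\nu(q)$ of $\rho(q)$ thus satisfies $\nu(q)\sim t^2$ and $\nu'(q)\sim t$. Writing $\nu_\pm=\nu(q_\pm)$, we obtain

$$D\nu_\pm\sim m,\qquad D(\nu_+-\nu_-)\sim2c\sqrt{m\Lambda}.$$

Moreover, $\|\rho(q_+)-\rho(q_-)\|=2t\xi\sqrt{1-e^{-t}}=O(t^{3/2}\xi)$, and both states have spectral gap $1-o(1)$. Corresponding eigenvectors therefore have squared overlap $1-O(t^3\xi^2)$. For the $D$-fold tensor powers, corresponding product eigenvectors have squared overlap

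$$e^{-O(Dt^3\xi^2)}=e^{-O(t\Lambda)}=e^{-o(\Lambda)}.$$

We apply Theorem A.4 and keep only these pairs of eigenvectors. With $K_\pm\sim\mathrm{Bin}(D,\nu_\pm)$, Lemma A.5 gives

$$3\delta\ge e^{-o(\Lambda)}\sum_k\min\big(\Pr[K_+=k],\Pr[K_-=k]\big)\ge\delta^{c^2/2+o(1)}.$$

This contradicts $c<\sqrt2$. ∎

## 7 Discussion

Our results leave two regimes open: the critical window $|E|=\Theta(\ln(1/\delta)+n/\kappa)$, and the case of bounded kurtosis with $|E|\gg n$. In both, the optimal constant lies between $L_*-o(1)$ and $\sqrt2+o(1)$.

Algorithm 1 measures all the copies jointly, and its construction goes through an existence theorem. It would be useful to have an explicit and efficient circuit. We also do not know the best constant for estimators that measure one copy at a time, with adaptively chosen bases.

Finally, when $\ln(1/\delta)$ is proportional to $n$, the binomial weights in Proposition 4.1 are no longer close to Gaussian. Finding the exact exponent there seems to require a discrete version of Theorem 3.2.

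## A Auxiliary results

### A.1 The $\bar\partial$ equation

**Theorem A.1** ([Hör90, Theorem 4.4.2], in one variable). *Let $\psi$ be subharmonic on $\mathbb C$, and let $f$ satisfy $\int|f|^2e^{-\psi}<\infty$. Then the equation $\bar\partial v=f$ has a solution with*

$$\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\psi}.$$

### A.2 Classical estimation

**Theorem A.2** ([Agr20]). *Let $\hat p$ be the empirical distribution of $n$ samples from a distribution $p$ on $d$ points. For $y>d-1$,*

$$\Pr\big[n\,\mathrm{KL}(\hat p\,\|\,p)\ge y\big]\le e^{-y}\Big(\frac{ey}{d-1}\Big)^{d-1}.$$

Since $\||\hat p\rangle-|p\rangle\|^2\le\mathrm{KL}(\hat p\,\|\,p)$, this squared distance is $O((d+\Lambda)/n)$ except with probability $\delta/4$.

**Theorem A.3** ([LM19], [LV20, Theorem 1]). *Given $n$ classical samples from any distribution with finite variance, the median-of-means estimator satisfies Equation (1) with $L=O(1)$. The Lee–Valiant estimator satisfies it with $L=\sqrt2+o(1)$ as $(\delta,\Lambda/n)\to(0,0)$. Neither estimator needs to know the variance.*

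### A.3 Hypothesis testing

**Theorem A.4** ([NS09]). *Let $\sum_ir_i|e_i\rangle\langle e_i|$ and $\sum_jr'_j|f_j\rangle\langle f_j|$ be spectral decompositions of two states. The two error probabilities of any test between them sum to at least*

$$\frac12\sum_{i,j}\min(r_i,r'_j)\,|\langle e_i|f_j\rangle|^2.$$

**Lemma A.5.** *Fix $c>0$ and let $1\ll\Lambda\ll m$. Let $K_+$ and $K_-$ be binomial variables with the same number of trials and variances $(1+o(1))m$. If $\mathbb E[K_+]-\mathbb E[K_-]=(2c+o(1))\sqrt{m\Lambda}$, then*

$$\sum_k\min\big(\Pr[K_+=k],\Pr[K_-=k]\big)\ge e^{-(c^2/2+o(1))\Lambda}.$$

*Proof.* The likelihood ratio is monotone, so the sum equals $\Pr[K_+\le k_0]+\Pr[K_->k_0]$ for some $k_0$. This is at least the smaller of $\Pr[K_+\le k_1]$ and $\Pr[K_->k_1]$, where $k_1$ is the midpoint of the two means. Each of these events is a deviation of $(c+o(1))\sqrt\Lambda$ standard deviations. By the moderate deviation estimate for the binomial law, which follows from Stirling's formula, each has probability $e^{-(c^2/2+o(1))\Lambda}$. ∎
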